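# Inconsistent split equality variational inequality problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split equality variational inequality problem (SEVIP) for hemicontinuous pseudomonotone mappings in smooth, uniformly convex Banach spaces, without assuming that it has a solution. The search is confined to a bounded closed convex region containing a pair that solves the two inequalities; if the feasible sets are bounded, their product will do. For any $\eta>0$, our first algorithm converges strongly to such a pair whose mismatch $\|Ax-By\|$ is at most $1+\eta$ times the least possible in the region. If the SEVIP is solvable, no boundedness is needed and the limit is the generalized projection of the anchor onto the solution set. A second algorithm always has a subsequence converging strongly to a pair of least mismatch. The whole sequence converges if the mappings are Hölder continuous and a Hölder error bound holds. Finally, no deterministic or randomized method that uses only values of the mappings attains $\eta=0$ for all Lipschitz monotone problems on a cube in $\mathbb R^3$, and the boundedness condition cannot be dropped.

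**Mathematics Subject Classification (2020):** 47J20, 47J25, 65K15, 90C25.

**Keywords:** Pseudomonotone mapping, split equality variational inequality problem, inconsistent problem, strong convergence.

## 1. Introduction

Let $C$ be a nonempty, closed and convex subset of a real Banach space $E$, and let $T:E\to E^*$. We write $VI(C,T)$ for the set of $x\in C$ such that $\langle z-x,Tx\rangle\ge0$ for all $z\in C$. Given two such problems, in spaces $E_1$ and $E_2$, and bounded linear mappings $A:E_1\to E_3$ and $B:E_2\to E_3$, the SEVIP asks for a point of
$$\Gamma=\{(x,y)\in VI(C,T)\times VI(D,S):Ax=By\}.\tag{1.1}$$
The case $B=I$ is the split variational inequality problem of Censor *et al.* [8].

Boikanyo and Zegeye [6, Theorem 3.7] gave an algorithm converging strongly to the generalized projection $\Pi_\Gamma(u,v)$ of an anchor $(u,v)$. Their spaces are uniformly smooth and uniformly convex, and their mappings are pseudomonotone, uniformly continuous and sequentially weakly continuous. Related split equality problems in reflexive spaces are treated in [4, 21]. Strongly convergent methods for a single inequality under weak hypotheses appear in [11, 23]. All these convergence theorems assume that a solution exists.

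For the SEVIP this assumption is fragile. Each inequality is solvable when its feasible set is bounded, but an arbitrarily small error in the data can make $\Gamma$ empty. One then wants solutions $x$ and $y$ of the two inequalities for which the *mismatch* $\|Ax-By\|$ is least.

When projections onto the two sets are available, such inconsistent problems are classical; see Cheney and Goldstein [9], Bauschke and Borwein [3] and Byrne [7]. Here the sets are known only through $T$ and $S$, so the problem is a bilevel one. Bilevel methods give information on cluster points or values in finite dimensions [16, 20], or convergence under growth conditions on the lower level [2]. Zhang *et al.* [22] showed that zero-respecting first-order methods cannot approximate the optimal value of a convex bilevel problem within a prescribed number of steps. We know of no strong convergence theorem for the inconsistent SEVIP.

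In this paper, $E_1$ and $E_2$ are smooth and uniformly convex, and $T$ and $S$ are hemicontinuous and pseudomonotone on these spaces. Let $\delta$ be the least mismatch in a closed convex search region. The region must be bounded and meet $VI(C,T)\times VI(D,S)$, unless it meets $\Gamma$. We prove the following.

- For every $\eta>0$, Algorithm 3.1 converges strongly to a pair that solves both inequalities and has mismatch at most $(1+\eta)\delta$ (Theorem 3.4). For $\Gamma\neq\emptyset$, this gives the conclusion of [6, Theorem 3.7] under weaker hypotheses.
- Algorithm 3.2 always has a pair of mismatch exactly $\delta$ as a strong cluster point. It converges to that pair under an error bound (Theorem 3.6 and Corollary 3.7).
- No method that uses only values of the mappings attains $\eta=0$ for all problems or combines the two guarantees. Nor can the boundedness condition be removed (Theorem 5.3).

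Several tools are borrowed. We use Haugazeau's half-space [14] and the idea of raising a level after an infeasibility test [18]. The inner search follows the auxiliary procedures of Konnov [17], and approximate stationarity is modelled on Goldstein's notion [12]. Step 2 of Algorithm 3.2 imitates Dekker's nondeficiency stages [10]. Section 5 uses resisting oracles [19] and a local smoothing of the maximum in the spirit of [13].

## 2. Preliminaries

Let $E$ be a smooth, uniformly convex real Banach space with normalized duality mapping $J$. Closed balls are denoted by $\mathbb B(x,r)$. Put
$$\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2 .$$
Then $\phi(y,x)\ge(\|y\|-\|x\|)^2$, and
$$\phi(y,a)=\phi(y,z)+\phi(z,a)+2\langle y-z,Jz-Ja\rangle.\tag{2.1}$$
For a nonempty closed convex set $Z$, the generalized projection $\Pi_Za$ is the unique minimizer of $\phi(\cdot,a)$ over $Z$. Recall that $E$ is reflexive and has the Kadec–Klee property: if $x_n\rightharpoonup x$ and $\limsup\|x_n\|\le\|x\|$, then $x_n\to x$.

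**Lemma 2.1.** [1] *If $z=\Pi_Za$, then $\langle y-z,Jz-Ja\rangle\ge0$ for all $y\in Z$.*

**Lemma 2.2.** [15] *If $(x_n)$ or $(y_n)$ is bounded and $\phi(x_n,y_n)\to0$, then $x_n-y_n\to0$.*

**Lemma 2.3.** *Let $Z\subseteq E$ be nonempty, closed and convex, let $a\in E$, and put $Z_1=Z$. As long as $Z_k\ne\emptyset$, put $z_k=\Pi_{Z_k}a$, choose a closed convex set $H_k$, and put*
$$Z_{k+1}=\{z\in Z\cap H_k:\langle z-z_k,Jz_k-Ja\rangle\ge0\}.\tag{2.2}$$
*(i) We have $Z\cap H_1\cap\dots\cap H_k\subseteq Z_{k+1}$.*

*(ii) If the process is infinite, and either $Z$ is bounded or $Z\cap\bigcap_kH_k\ne\emptyset$, then $\|z_{k+1}-z_k\|\to0$.*

*Proof.* By Lemma 2.1, $Z_k\cap H_k\subseteq Z_{k+1}$, and (i) follows by induction. By (2.1) and (2.2),
$$\phi(z_{k+1},z_k)\le\phi(z_{k+1},a)-\phi(z_k,a).$$
So $(\phi(z_k,a))$ is nondecreasing. It is bounded if $Z$ is bounded. By (i), it is also bounded by $\phi(p,a)$ for any $p\in Z\cap\bigcap_kH_k$. Thus $(z_k)$ is bounded and $\phi(z_{k+1},z_k)\to0$, and Lemma 2.2 applies. □

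**Definition 2.4.** A mapping $T:E\to E^*$ is

(a) *hemicontinuous* if $t\mapsto\langle y,T(x+te)\rangle$ is continuous on $\mathbb R$ for all $x,y,e\in E$;

(b) *pseudomonotone* if, for all $x,y\in E$, $\langle y-x,Tx\rangle\ge0$ implies $\langle y-x,Ty\rangle\ge0$.

By contraposition, a pseudomonotone mapping also satisfies
$$\langle y-x,Tx\rangle>0\implies\langle y-x,Ty\rangle>0.\tag{2.3}$$
In the rest of this section, $T$ is hemicontinuous and pseudomonotone, and $C$ is nonempty, closed and convex. The next lemma is well known.

**Lemma 2.5.** *We have $VI(C,T)=\bigcap_{x\in C}F(x)$, where $F(x)=\{p\in C:\langle x-p,Tx\rangle\ge0\}$. This set is closed and convex, and it is nonempty if $C$ is bounded.*

*Proof.* Pseudomonotonicity gives one inclusion. For the other, use $p\in F(p+t(x-p))$ and let $t\downarrow0$.

If $p$ is a convex combination of $x_1,\dots,x_m\in C$, then $\langle x_i-p,Tp\rangle\ge0$ for some $i$, so $p\in F(x_i)$. When $C$ is bounded, the sets $F(x)$ are weakly compact, and the Knaster–Kuratowski–Mazurkiewicz–Fan lemma shows that they have a common point. □

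Put $\widehat Tx=Tx/\|Tx\|$ if $Tx\neq0$, and $\widehat Tx=0$ otherwise.

**Definition 2.6.** Let $0<\varepsilon\le1$. A point $x\in C$ is *$\varepsilon$-stationary* for $(C,T)$ if, for every $z\in C\cap\mathbb B(x,1)$, there is $f\in C\cap\mathbb B(x,\varepsilon)$ with $\langle x-z,\widehat Tf\rangle<2\varepsilon$.

**Lemma 2.7.** *If $x_k$ is $\varepsilon_k$-stationary for $(C,T)$, $\varepsilon_k\to0$ and $x_k\rightharpoonup x$, then $x\in VI(C,T)$.*

*Proof.* Clearly $x\in C$. Suppose that $x\notin VI(C,T)$. By Lemma 2.5, there is $z\in C$ with $\langle x-z,Tz\rangle>0$. Put $U_m=\bigcup_{k\ge m}\mathbb B(x_k,\varepsilon_k)$.

Let $p\in E$ satisfy $\langle x-p,Tp\rangle>0$. If $m$ is large, then $\langle f-p,Tp\rangle>0$ for all $f\in U_m$. By (2.3),
$$\langle f-p,Tf\rangle>0\quad\text{for all }f\in U_m.\tag{2.4}$$
The sets
$$V_m=\{e\in E:|\langle e,Tf\rangle|\le\langle f-z,Tf\rangle\text{ for all }f\in U_m\}$$
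are closed, convex and symmetric, and they increase with $m$. Given $e\in E$, hemicontinuity shows that both points $p=z\pm te$ satisfy $\langle x-p,Tp\rangle>0$ for small $t>0$. By (2.4), $te\in V_m$ for some $m$. Hence $E=\bigcup_{i,m\in\mathbb N}iV_m$.

By Baire's theorem, some $V_m$ has an interior point, and therefore contains a ball $\mathbb B(0,\rho)$ with $\rho>0$. By (2.4) with $p=z$, we may increase $m$ so that $T$ does not vanish on $U_m$. Then
$$\langle f-z,\widehat Tf\rangle\ge\rho\quad\text{for all }f\in U_m.$$

Choose $R\ge1$ with $\|x_k-z\|\le R$ for all $k$, and put $z_k=x_k+(z-x_k)/R\in C\cap\mathbb B(x_k,1)$. For large $k$ and every $f\in\mathbb B(x_k,\varepsilon_k)$,
$$\langle x_k-z_k,\widehat Tf\rangle\ge(\rho-\varepsilon_k)/R\ge2\varepsilon_k .$$
This contradicts the stationarity of $x_k$. □

**Remark 2.8.** The analysis in [6] uses the inequality $\langle x-y,Jx-Jy\rangle\ge\alpha\|x-y\|^2$ with $\alpha>0$ (Lemma 2.8 there). It fails in $\ell_p$ for $p>2$: for $x=(1,t,0,\dots)$ and $y=(1,-t,0,\dots)$ with $t>0$, the left side is at most $4t^p$, while $\|x-y\|^2=4t^2$. We do not use this inequality.

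## 3. Main results

**Assumption 1.**

- (A1) $E_1$ and $E_2$ are smooth, uniformly convex real Banach spaces, and $E_3$ is a real Banach space.
- (A2) $A:E_1\to E_3$ and $B:E_2\to E_3$ are bounded and linear.
- (A3) $C\subseteq E_1$, $D\subseteq E_2$ and $Q\subseteq C\times D$ are nonempty, closed and convex.
- (A4) $T:E_1\to E_1^*$ and $S:E_2\to E_2^*$ are hemicontinuous and pseudomonotone.
- (A5) Either $Q\cap\Gamma\ne\emptyset$, or $Q$ is bounded and meets $VI(C,T)\times VI(D,S)$.

**Assumption 2.**

- (B1) $\eta>0$.
- (B2) $0<\varepsilon_n\le\sigma_n\le1$ and $\sigma_n\to0$.

The set $Q$ is the search region; the usual choice is $Q=C\times D$. We give $W=E_1\times E_2$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$. It is smooth and uniformly convex, and its function $\phi$ is the sum of those of the factors. Fix an anchor $a=(u,v)\in W$. For $w=(x,y)$, write $Lw=Ax-By$, and put
$$\Omega=Q\cap\big(VI(C,T)\times VI(D,S)\big),\qquad\Omega_c=\{w\in\Omega:\|Lw\|\le c\},\qquad\delta=\inf_{w\in\Omega}\|Lw\|.$$
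The sets $\Omega_c$ are closed and convex. By (A5) and weak compactness, the infimum is attained. So $\Omega_c\ne\emptyset$ if and only if $c\ge\delta$. We call the points of $\Omega_\delta$ *optimal pairs*. A pair is $\varepsilon$-stationary if its components are $\varepsilon$-stationary for $(C,T)$ and $(D,S)$.

Both algorithms use the following two procedures.

**Procedure Search$(x,\varepsilon)$** for $(C,T)$, where $x\in C$ and $0<\varepsilon\le1$.

Run the process of Lemma 2.3 in $E_1$, with $Z=C\cap\mathbb B(x,1)$ and anchor $x$, as follows.

1. Given $z_k$, put $f_k=x+\varepsilon(z_k-x)$ and $g_k=\widehat Tf_k$.
2. If $\langle x-z_k,g_k\rangle\ge\varepsilon$, return the half-space $\{p:\langle p-f_k,g_k\rangle\le0\}$.
3. Otherwise put $H_k=\{z:\langle x-z,g_k\rangle\ge2\varepsilon\}$. If $Z_{k+1}=\emptyset$, return "stationary"; if not, continue.

The procedure for $(D,S)$ is defined in the same way.

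**Procedure Test$(c,\varepsilon)$**, where $c\ge0$ and $0<\varepsilon\le1$.

Run the process of Lemma 2.3 in $W$, with $Z=Q$ and anchor $a$. Write $z_k=(x,y)$.

1. If $\|Lz_k\|>c+\varepsilon$, choose $\xi\in E_3^*$ with $\|\xi\|=1$ and $\langle Lz_k,\xi\rangle=\|Lz_k\|$. Put $H_k=\{w:\langle w,L^*\xi\rangle\le c\}$ and go to 4.
2. If Search$(x,\varepsilon)$ for $(C,T)$ returns a half-space $H$, put $H_k=H\times E_2$ and go to 4.
3. If Search$(y,\varepsilon)$ for $(D,S)$ returns a half-space $H$, put $H_k=E_1\times H$. Otherwise return the point $z_k$.
4. If $Z_{k+1}=\emptyset$, return "empty"; if not, continue.

Every projection is onto the set $Z$ cut by at most two half-spaces. The norms of $A$ and $B$ are never used.

**Algorithm 3.1.** Set $d=0$ and $n=1$.

- **Step 1.** Run Test$((1+\eta)d+\varepsilon_n,\varepsilon_n)$.
- **Step 2.** If it returns "empty", replace $d$ by $(1+\eta)d+\varepsilon_n$ and go to Step 1.
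- **Step 3.** Otherwise let $w_n=(x_n,y_n)$ be the returned point. Increase $n$ by one and go to Step 1.

**Lemma 3.1.** *Assume (A1)–(A4). Search$(x,\varepsilon)$ terminates. If it returns "stationary", then $x$ is $\varepsilon$-stationary. If it returns a half-space $H$, then $VI(C,T)\subseteq H$ and $\operatorname{dist}(x,H)\ge\varepsilon^2$.*

*Proof.* If the procedure continues past step $k$, then $z_{k+1}\in H_k$ and $\langle x-z_k,g_k\rangle<\varepsilon$. Hence
$$\|z_{k+1}-z_k\|\ge\langle z_k-z_{k+1},g_k\rangle>\varepsilon.$$
Since $Z$ is bounded, Lemma 2.3(ii) shows that the procedure terminates.

Each $f_i$ lies in $C\cap\mathbb B(x,\varepsilon)$. If $Z_{k+1}=\emptyset$, then by Lemma 2.3(i) every $z\in Z$ lies outside some $H_i$. So $x$ is $\varepsilon$-stationary.

A returned half-space contains $VI(C,T)$ by Lemma 2.5. The distance bound follows from $\|g_k\|\le1$ and $\langle x-f_k,g_k\rangle=\varepsilon\langle x-z_k,g_k\rangle\ge\varepsilon^2$. □

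**Lemma 3.2.** *Assume (A1)–(A5). Test$(c,\varepsilon)$ terminates. If it returns "empty", then $c<\delta$. If it returns a point $w$, then $w\in Q$ is $\varepsilon$-stationary, and*
$$\|Lw\|\le c+\varepsilon,\qquad\phi(w,a)\le\phi(p,a)\quad\text{for all }p\in\Omega_c.\tag{3.1}$$
*The set of all points returned, for all $c$ and $\varepsilon$, is bounded.*

*Proof.* Every $H_k$ contains $\Omega_c$. By Lemma 2.3(i), so does every $Z_k$. Together with Lemma 3.1, this proves the assertions about the two outcomes.

If the procedure continues past step $k$, then $z_{k+1}\in H_k$. In case 1 this gives $\|L\|\,\|z_{k+1}-z_k\|>\varepsilon$. In cases 2 and 3 it gives $\|z_{k+1}-z_k\|\ge\varepsilon^2$. By (A5), either $Q$ is bounded or $\emptyset\neq\Omega_0\subseteq Q\cap\bigcap_kH_k$. So Lemma 2.3(ii) forces termination.

The last assertion is clear if $Q$ is bounded. Otherwise it follows from (3.1) with a fixed $p\in\Omega_0$. □

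**Lemma 3.3.** *Assume (A1)–(A5). Let $(w_n)\subseteq Q$ be bounded, let $w_n$ be $\varepsilon_n$-stationary with $\varepsilon_n\to0$, and let $\limsup\|Lw_n\|\le c$. Then all weak cluster points of $(w_n)$ lie in $\Omega_c$. In particular, $c\ge\delta$. If, in addition, $p=\Pi_{\Omega_c}a$ satisfies $\phi(w_n,a)\le\phi(p,a)$ for all large $n$, then $w_n\to p$.*

*Proof.* Weak cluster points exist by reflexivity. They lie in $\Omega_c$ by Lemma 2.7 and the weak lower semicontinuity of $\|L\cdot\|$.

Under the additional hypothesis, each weak cluster point $w$ satisfies $\phi(w,a)\le\phi(p,a)$, so $w=p$. Thus $w_n\rightharpoonup p$. Moreover,
$$\|w_n\|^2\le\|p\|^2+2\langle w_n-p,Ja\rangle$$
for large $n$. The Kadec–Klee property gives $w_n\to p$. □

**Theorem 3.4.** *Assume (A1)–(A5), (B1) and (B2). Algorithm 3.1 generates an infinite sequence, and there is $c\in[\delta,(1+\eta)\delta]$ such that $(x_n,y_n)$ converges strongly to $(x^*,y^*)=\Pi_{\Omega_c}(u,v)$. In particular,*
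$$x^*\in VI(C,T),\qquad y^*\in VI(D,S),\qquad\|Ax^*-By^*\|\le(1+\eta)\delta.$$

*Proof.* By Lemma 3.2, every call of Test terminates, and $d\le\delta$ throughout. The first change of $d$ makes it positive, and each later change multiplies it by more than $1+\eta$. Hence $d$ changes only finitely often, and the sequence $(w_n)$ is infinite.

Let $d$ now denote the final value, and put $c=(1+\eta)d\le(1+\eta)\delta$. For large $n$, the point $w_n$ is returned by Test$(c+\varepsilon_n,\varepsilon_n)$. By Lemma 3.2, $(w_n)$ is bounded, $w_n$ is $\varepsilon_n$-stationary, and $\|Lw_n\|\le c+2\varepsilon_n$. Lemma 3.3 gives $c\ge\delta$.

Put $p=\Pi_{\Omega_c}a$. Since $p\in\Omega_{c+\varepsilon_n}$, (3.1) gives $\phi(w_n,a)\le\phi(p,a)$ for large $n$. By Lemma 3.3, $w_n\to p$. □

**Corollary 3.5.** *Assume (A1)–(A4), (B1) and (B2), with $Q=C\times D$.*

*(a) If $\Gamma\ne\emptyset$, then the sequence generated by Algorithm 3.1 converges strongly to $\Pi_\Gamma(u,v)$.*

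*(b) If $C$ and $D$ are bounded, then the conclusion of Theorem 3.4 holds with no solvability assumption.*

*Proof.* In (a), $\delta=0$, so $c=0$ and $\Omega_c=\Gamma$. In (b), (A5) follows from Lemma 2.5. □

The second algorithm aims at an exactly optimal pair.

**Algorithm 3.2.** Set $d_0=0$. For $n=1,2,\dots$, perform the following steps.

- **Step 1.** Set $d=d_{n-1}$. While Test$(d+\sigma_n,\varepsilon_n)$ returns "empty", replace $d$ by $d+\sigma_n$. Let $d_n$ be the final value of $d$, and let $w_n'$ be the point returned.
- **Step 2.** Let $i_n$ be the least $i\in\{1,\dots,n\}$ with $\lceil2^id_n\rceil\ne\lceil2^id_{n-1}\rceil$. If there is none, let $i_n=n$. Put $c_n=d_n+3\sigma_n+2^{-i_n}$.
- **Step 3.** Run Test$(c_n,\varepsilon_n)$. Let $w_n$ be the returned point, or let $w_n=w_n'$ if the answer is "empty".

Write $\delta(\varepsilon)=\inf\{\|Lw\|:w\in Q\text{ is }\varepsilon\text{-stationary}\}$.

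**Theorem 3.6.** *Assume (A1)–(A5) and (B2), and let $p=\Pi_{\Omega_\delta}(u,v)$. The sequence $(w_n)$ generated by Algorithm 3.2 is bounded and has the following properties.*

*(i) $\|Lw_n\|\to\delta$, and every weak cluster point of $(w_n)$ is an optimal pair. If $E_3$ is uniformly convex, then $Lw_n\to Lp$ strongly.*

*(ii) A subsequence of $(w_n)$ converges strongly to $p$.*

*(iii) If $\delta-\delta(\varepsilon_n)\le\sigma_n$ for all large $n$, then $w_n\to p$ strongly.*

*Proof.* By Lemma 3.2, Step 1 terminates and $d_{n-1}\le d_n\le\delta$. The points $w_n$ and $w_n'$ are $\varepsilon_n$-stationary and bounded, and
$$\|Lw_n'\|\le d_n+2\sigma_n,\qquad\|Lw_n\|\le c_n+\varepsilon_n.\tag{3.2}$$
Lemma 3.3 applied to $(w_n')$ gives $d_n\to\delta$. The ceiling function is left continuous, so for each fixed $i$ we have $\lceil2^id_n\rceil=\lceil2^i\delta\rceil$ for large $n$. Hence $i_n\to\infty$ and $c_n\to\delta$.

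(i) By (3.2) and Lemma 3.3, all weak cluster points of $(w_n)$ lie in $\Omega_\delta$. Weak lower semicontinuity then gives $\|Lw_n\|\to\delta$.

If $E_3$ is uniformly convex, then $L(\Omega_\delta)$ is a convex subset of a sphere, so it equals $\{Lp\}$. Thus $Lw_n\rightharpoonup Lp$, and the Kadec–Klee property gives strong convergence.

(ii) Call $n$ *good* if $c_n\ge\delta$. For such $n$, Test$(c_n,\varepsilon_n)$ returns a point, and $\phi(w_n,a)\le\phi(p,a)$. By Lemma 3.3, it suffices to find infinitely many good indices.

If $d_N=\delta$ for some $N$, then every $n\ge N$ is good. Otherwise fix any $N$, and choose $m\geq1$ with $d_N+2^{-m}<\delta$. Then $\lceil2^md_N\rceil<\lceil2^m\delta\rceil$. Let $n>N$ be the first index with $\lceil2^md_n\rceil=\lceil2^m\delta\rceil$. The definition of $i_n$ gives $i_n\le m$, and so
$$\delta\le2^{-m}\lceil2^md_n\rceil<d_n+2^{-m}\le c_n .$$
Thus $n$ is good.

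(iii) For large $n$, (3.2) gives
$$\delta\le\delta(\varepsilon_n)+\sigma_n\le\|Lw_n'\|+\sigma_n\le d_n+3\sigma_n\le c_n.$$
So all large $n$ are good, and Lemma 3.3 applies. □

The hypothesis of (iii) follows from a standard kind of error bound. For $x\in C$, put
$$r_T(x)=\sup\{\langle x-z,Tx\rangle:z\in C\cap\mathbb B(x,1)\},$$
and define $r_S$ on $D$ likewise. Then $r_T\ge0$, with equality exactly on $VI(C,T)$.

**Corollary 3.7.** *Assume (A1)–(A5), with $Q$ bounded, and let $T$ and $S$ be Hölder continuous on bounded sets. Suppose that, for some $\kappa,\theta>0$,*
$$\operatorname{dist}(w,\Omega)\le\kappa\,\big(r_T(x)+r_S(y)\big)^\theta\quad\text{for all }w=(x,y)\in Q.\tag{3.3}$$
*Then Algorithm 3.2, with $\sigma_n=1/n$ and $\varepsilon_n=2^{-n}$, converges strongly to $\Pi_{\Omega_\delta}(u,v)$. None of the constants or exponents needs to be known.*

*Proof.* Let $w=(x,y)\in Q$ be $\varepsilon$-stationary, and let $z\in C\cap\mathbb B(x,1)$. With $f$ as in Definition 2.6,
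$$\langle x-z,Tx\rangle\le2\varepsilon\|Tf\|+\|Tx-Tf\|.$$
The same argument applies to $S$. Hence $r_T(x)+r_S(y)\le M\varepsilon^\nu$, with $M,\nu>0$ independent of $w$ and $\varepsilon$.

Since $\delta\le\|Lw\|+\|L\|\operatorname{dist}(w,\Omega)$, (3.3) gives $\delta-\delta(\varepsilon)\le\kappa M^\theta\|L\|\varepsilon^{\nu\theta}$. For $\varepsilon=2^{-n}$, this is eventually less than $1/n$. □

## 4. Applications

In this section, (A1)–(A4), (B1) and (B2) are in force. The first three corollaries are special cases of Theorem 3.4 and Corollary 3.5.

### 4.1. Two variational inequalities with no common solution

Let $E_1=E_2=E_3$, $A=B=I$ and $Q=C\times D$.

**Corollary 4.1.** *If $C$ and $D$ are bounded, then Algorithm 3.1 converges strongly to a pair $(x^*,y^*)\in VI(C,T)\times VI(D,S)$ with*
$$\|x^*-y^*\|\le(1+\eta)\operatorname{dist}\big(VI(C,T),VI(D,S)\big).$$

### 4.2. Split variational inequality problem

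Let $E_2=E_3$, $B=I$ and $Q=C\times D$.

**Corollary 4.2.** *If $C$ and $D$ are bounded, then $(x_n)$ from Algorithm 3.1 converges strongly to a point $x^*\in VI(C,T)$ with*
$$\operatorname{dist}(Ax^*,VI(D,S))\le(1+\eta)\min_{x\in VI(C,T)}\operatorname{dist}(Ax,VI(D,S)).$$

### 4.3. Split equality zero point problem

Let $C=E_1$ and $D=E_2$.

**Corollary 4.3.** *If $Q$ is a closed ball that meets $T^{-1}(0)\times S^{-1}(0)$, then Algorithm 3.1 converges strongly to a pair of zeros in $Q$ whose mismatch is at most $1+\eta$ times the least mismatch of such pairs.*

### 4.4. Semialgebraic problems

**Corollary 4.4.** *Let $E_1$ and $E_2$ be Euclidean spaces, let $C$ and $D$ be compact and semialgebraic, and let $T$ and $S$ be continuous and semialgebraic. Then Algorithm 3.2, with $Q=C\times D$, $\sigma_n=1/n$ and $\varepsilon_n=2^{-n}$, converges to the optimal pair nearest to $(u,v)$.*

*Proof.* We use the Łojasiewicz inequality [5, Corollary 2.6.7]. It states that if $f$ and $g$ are continuous and semialgebraic on a compact semialgebraic set, and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|^N\le\kappa|f|$ for some $N$ and $\kappa$. Applied to $\|x-x'\|$ and $\|Tx-Tx'\|$, it shows that $T$ is Hölder continuous on bounded sets. The same holds for $S$.

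The function $r_T$ is semialgebraic. It is continuous because, for $x,x'\in C$, every point of $C\cap\mathbb B(x,1)$ is within $\|x-x'\|$ of $C\cap\mathbb B(x',1)$. The same holds for $r_S$. Applied to $r_T+r_S$ and $\operatorname{dist}(\cdot,\Omega)$, the inequality gives (3.3). Now use Lemma 2.5 and Corollary 3.7. □

## 5. Examples showing that the results are sharp

Let $X=\mathbb R\times\mathbb R\times X_1$ be a Hilbert space, where $X_1$ is $\mathbb R$ or $\ell_2$, and write its points as $x=(b,h,s)$. For a nonempty closed convex set $Y\subseteq X_1$, take
$$E_1=E_2=E_3=X,\quad A=B=I,\quad C=D=[0,1]^2\times Y,\quad Q=C\times D,\quad S\equiv(0,1,0).$$
Then $VI(D,S)=D\cap\{h=0\}$. So the optimal pairs are the pairs $((b,h,s),(b,0,s))$ whose first component minimizes $h$ over $VI(C,T)$.

A *method* knows all these data but sees $T$ only through its values. At step $k$ it produces a query $q_k\in X$ and an output $(x_k,y_k)$. Both are measurable functions of $Tq_1,\dots,Tq_{k-1}$ and of a random seed. For deterministic methods, measurability will not be needed. An algorithm that makes finitely many evaluations per iteration takes this form if it repeats its last iterate while it evaluates.

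Call an affine function $\lambda(x)=\langle x,\nu\rangle-\gamma$ *normalized* if $\|\nu\|\le1$ and $|\gamma|\le1$. Let $\Lambda=(\lambda_k)_{k\geq1}$ be a sequence of such functions, with gradients $\nu_k$. The function $t\mapsto\sum_k(2^{-k}\lambda_k(x)-t)^+$ is finite, continuous and nonincreasing on $[0,\infty)$. So it has a unique fixed point $\tau(x)\ge0$. Put
$$p_k(x)=(2^{-k}\lambda_k(x)-\tau(x))^+,\qquad T_\Lambda x=\sum_k2^{-k}p_k(x)\nu_k .$$
Thus $\sum_kp_k(x)=\tau(x)$. Also $\tau(x)=0$ exactly on the set $K=\{x:\lambda_k(x)\le0\text{ for all }k\}$.

**Lemma 5.1.** *(i) $T_\Lambda$ is monotone, 1-Lipschitz and sequentially weak-to-norm continuous.*

*(ii) For $x\in X$ and $z\in K$,*
$$\langle x-z,T_\Lambda x\rangle\ge\tau(x)^2,\qquad2\tau(x)\ge\sup_k2^{-k}\lambda_k(x).\tag{5.1}$$
*If $C\cap K\neq\emptyset$, then $VI(C,T_\Lambda)=C\cap K$.*

*(iii) If $2^{-N}(1+\|x\|)\le\tau(x)$, then $T_{\Lambda'}x=T_\Lambda x$ for every normalized sequence $\Lambda'$ with the same first $N$ terms as $\Lambda$.*

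*Proof.* (i) Write $\Delta_k=2^{-k}(\lambda_k(x)-\lambda_k(x'))$ and $\pi_k=p_k(x)-p_k(x')$. We have $(\alpha^+-\beta^+)(\alpha-\beta)\ge(\alpha^+-\beta^+)^2$ for real $\alpha,\beta$, and $\sum_k\pi_k=\tau(x)-\tau(x')$. Therefore
$$\langle x-x',T_\Lambda x-T_\Lambda x'\rangle=\sum_k\pi_k\Delta_k\ge\sum_k\pi_k^2+(\tau(x)-\tau(x'))^2 .$$
This gives monotonicity, and also
$$\|T_\Lambda x-T_\Lambda x'\|\le\|\pi\|_2\le\|\Delta\|_2\le\|x-x'\|.$$
If $x'$ tends weakly to $x$ along a sequence, then $\|\Delta\|_2\to0$ by dominated convergence.

(ii) We have
$$\langle x-z,T_\Lambda x\rangle\ge\sum_kp_k(x)2^{-k}\lambda_k(x)\ge\tau(x)^2,$$
because $p_k(x)>0$ implies $2^{-k}\lambda_k(x)>\tau(x)$. The second inequality follows from $\tau(x)\ge p_k(x)$. Now $T_\Lambda$ vanishes on $K$, and (5.1) shows that no point of $C\setminus K$ is a solution when $C\cap K\ne\emptyset$.

(iii) For $k>N$, both $2^{-k}\lambda_k(x)$ and $2^{-k}\lambda'_k(x)$ are at most $\tau(x)$. So $\tau(x)$ is also the fixed point for $\Lambda'$, and all the $p_k(x)$ agree. □

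Let $\mu_1,\mu_2,\dots$ be normalized affine functions that do not depend on $b$. For $m\le\infty$, put
$$P_m=\{x\in C:\mu_j(x)\le0\text{ for all }j\le m\},$$
and suppose that $P_\infty\ne\emptyset$. Let $\beta\in[0,1)$, and let $\mathbf n=(n_1<n_2<\cdots)$ be a sequence of positive integers of length $m\le\infty$. With $\beta_i=2^{-i}\lfloor2^i\beta\rfloor$, define
$$\lambda_{3i-2}=\beta_i-b,\qquad\lambda_{3i-1}=b-\beta_i-2^{-i},\qquad\lambda_{3n_j}=\mu_j,$$
and let all other $\lambda_{3i}$ be zero. Denote the resulting mapping by $T_{\beta,\mathbf n}$. By Lemma 5.1,
$$VI(C,T_{\beta,\mathbf n})=P_m\cap\{b=\beta\}.$$

**Lemma 5.2.** *Let $U_1,U_2,\dots$ be open subsets of $X$. Suppose that, for every $\beta$ and every $\mathbf n$ of finite length $m$, a method run on $T_{\beta,\mathbf n}$ almost surely has $x_k\in U_m$ for infinitely many $k$. Then there are $\beta$ and an infinite $\mathbf n$ such that, on $T_{\beta,\mathbf n}$, the following holds almost surely: for every large $m$ there is $k\ge m$ with $x_k\in U_m$.*

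*Proof.* Call a query a *hit* if its first coordinate is $\beta$. At any other query, $\tau>0$. By Lemma 5.1(iii), a finite initial part of a run with no hit therefore depends on only finitely many terms of $\Lambda$.

Fix the seed and a finite $\mathbf n$. Suppose that the run for $\beta$ has its first hit at step $k$. Then there is $N$ such that $q_k$ is the same for all $\beta'$ with $\beta'_N=\beta_N$. Since $\beta$ is the first coordinate of $q_k$, the triple $(k,N,\beta_N)$ determines $\beta$. So only countably many $\beta$ lead to a hit.

There are countably many finite $\mathbf n$. By Fubini's theorem, we can fix $\beta$ such that, for each of them, there is almost surely no hit.

Put $n_1=1$, and suppose that $n_1,\dots,n_m$ have been chosen. For the corresponding mapping, there is almost surely a first $k\ge m$ with $x_k\in U_m$. The run up to that output depends only on the first $N$ terms of $\Lambda$, for an almost surely finite random variable $N$. Choose $n_{m+1}>n_m$ so that $N<3n_{m+1}$ with probability at least $1-2^{-m}$.

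The sequence $\Lambda$ for the resulting infinite $\mathbf n$ agrees with the one for $(n_1,\dots,n_m)$ at all positions below $3n_{m+1}$. Hence, with probability at least $1-2^{-m}$, its run has $x_k\in U_m$ for some $k\ge m$. The Borel–Cantelli lemma completes the proof. □

Let $\mathcal T$ be the class of monotone, 1-Lipschitz, sequentially weak-to-norm continuous mappings $T:X\to X$ for which an optimal pair exists.

**Theorem 5.3.** *(a) Let $X=\mathbb R^3$ and $Y=[0,1]$. Suppose that a method converges almost surely to an optimal pair for every $T\in\mathcal T$ that satisfies (3.3) for some $\kappa$ and $\theta$. Then it diverges almost surely for some $T\in\mathcal T$. In particular, no method converges almost surely to an optimal pair for every $T\in\mathcal T$.*

*(b) Let $X_1=\ell_2$ and $Y=\{s\ge0:\|s\|\le1\}$. No method converges strongly, almost surely, to the optimal pair for every $T\in\mathcal T$ whose optimal pair is unique.*

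*(c) Let $X=\mathbb R^3$ and $Y=[0,\infty)$. Suppose that a method converges almost surely to a point of $\Gamma$ for every $T\in\mathcal T$ with $\Gamma\neq\emptyset$. Then its outputs are almost surely unbounded for some $T\in\mathcal T$.*

*Proof.* Put $t_j=\frac12-2^{-j-1}$, so that $t_{j+1}=t_j+2^{-j-2}$.

(a) Let $g_j(s)=s$ for odd $j$ and $g_j(s)=1-s$ for even $j$. Put
$$\mu_j=\tfrac12\big(t_j+2^{-j-2}g_j(s)-h\big).$$
Then $P_m=C\cap\{\mu_m\le0\}$ for finite $m$, and $P_\infty=C\cap\{h\ge\frac12\}$. The minimum of $h$ on $P_m$ is attained only where $s=0$ if $m$ is odd, and only where $s=1$ if $m$ is even.

We check (3.3) for $T=T_{\beta,\mathbf n}$, with $\mathbf n$ of finite length $m$. Let $x\in C$, and put $\rho=|b-\beta|$ and $e=2\mu_m(x)^+$. The point $z=(\beta,h+e,s)$ lies in $VI(C,T)$, and $\|x-z\|\le\rho+e\le2$.

If $\rho>0$, choose $i$ with $\rho/4<2^{-i}\le\rho/2$. One of $\lambda_{3i-2}(x)$ and $\lambda_{3i-1}(x)$ is then at least $\rho/2$. So (5.1) gives
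$$\tau(x)\ge\rho^4/256,\qquad\tau(x)\ge2^{-3n_m-2}e.$$
Using the midpoint of $x$ and $z$ in the definition of $r_T$, we also get $r_T(x)\ge\tau(x)^2/2$. Finally, $r_S(y)=\operatorname{dist}(y,VI(D,S))$. As $r_T$ and $r_S$ are bounded on the cube, (3.3) holds with $\theta=1/8$.

Hence Lemma 5.2 applies with $U_m=\{s<\frac13\}$ for odd $m$ and $U_m=\{s>\frac23\}$ for even $m$. For the resulting mapping, $(x_k)$ almost surely visits both sets infinitely often.

(b) Suppose that such a method exists. Put
$$\mu_{2j-1}=s_j,\qquad\mu_{2j}=\tfrac12\big(t_j+2^{-j-2}(1-s_{j+1})-h\big).$$
On $P_{2j}$ the minimum of $h$ is $t_j$. It is attained only where $s_{j+1}=1$, that is, where $s$ is the $(j+1)$-st unit vector. So the optimal pair is unique when $\mathbf n$ has even length.

Apply Lemma 5.2 with $U_{2j}=\{\|s\|>\frac12\}$ and $U_{2j-1}=X$. Here $P_\infty=C\cap\{s=0,\ h\ge\frac12\}$. So the resulting problem has a unique optimal pair, and its $s$-components vanish. Yet $(x_k)$ almost surely visits $\{\|s\|>\frac12\}$ infinitely often, which is a contradiction.

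(c) Put $\mu_j=\frac12(1-h-s/j)$. For finite $m$, the set $P_m$ meets $\{h=0\}$ exactly where $s\ge m$. So the corresponding problems are consistent, and Lemma 5.2 applies with $U_m=\{s>m/2\}$. Since $P_\infty=C\cap\{h=1\}$, the resulting mapping belongs to $\mathcal T$. Its outputs are almost surely unbounded. □

**Remark 5.4.** Part (a) shows that no algorithm achieves Theorem 3.4 with $\eta=0$. It also shows that no algorithm has the guarantees of both Theorem 3.4 and Corollary 3.7. Part (b) shows that uniqueness cannot replace the hypothesis of Theorem 3.6(iii). Part (c) shows that boundedness cannot be removed from (A5), however large $\eta$ is.

## 6. Conclusion

On a bounded search region that contains solutions of both inequalities, the SEVIP need not be consistent for a strongly convergent algorithm to exist. The price is a factor $1+\eta$ in the mismatch, with $\eta>0$ arbitrary, and no method based on values of the mappings can avoid it in general. In the consistent case there is no loss, and the conclusion of [6, Theorem 3.7] holds for hemicontinuous pseudomonotone mappings in smooth, uniformly convex spaces. Our algorithms use inner loops, so an iteration costs more than one in [6], and we make no claim about their speed.
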